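# Near-Bottleneck Routing Games with Optimal Mixed Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing games with unweighted players on $m$ edges, where the social cost is the largest edge congestion. Kannan and Busch proposed charging each player the soft maximum $\log_2\sum_e 2^{C_e}$ of the congestions on its path. This stays within an additive logarithm of the player's bottleneck and makes pure equilibria efficient. We ask whether a cost can stay near the bottleneck and remain efficient when players randomize. The soft maximum fails: its mixed price of anarchy is $\Theta(m)$.

We then optimize over all monotone cost rules that charge a one-edge path its congestion. On directed multigraphs with arbitrary strategy sets, the best mixed price of anarchy is $(1+o(1))\ln^2m/(16\ln\ln m)$ when the path length limit is $L\ge\ln^2 m$. We find the leading constant for every $L\geq 2$. The optimum is attained by a soft maximum of the *square roots* of the congestions. Such rules are also as close to the bottleneck as possible. For $L\le m$ and any target $\rho$ from $1+\epsilon$ times the optimum up to $L^{o(1)}$, the least possible gap between the square roots of cost and bottleneck is $(1+o(1))\ln L/\sqrt{8\ln\rho}$.

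## 1 Introduction

In a routing game, each of $N$ selfish players sends one packet along a path of its choice. The congestion $C_e$ of an edge is the number of packets that use it. We measure an outcome by the largest congestion $C$, which governs quantities such as network lifetime and delivery time [1]. In a *regular bottleneck game*, player $i$ pays the largest congestion $C_i$ on its own path $p_i$. The price of anarchy of these games can be linear in the maximum path length $L$ [2].

Kannan and Busch [3] replaced this cost by $\widetilde C_i=\sum_{e\in p_i}2^{C_e}$. They bounded the pure price of anarchy by $O(\log L\cdot\log m)$, where $m$ is the number of edges. They also observed that
$$C_i'=\log_2\widetilde C_i$$
has the same pure equilibria and satisfies $C_i\le C'_i\le C_i+\log_2L$. So a small surcharge on the bottleneck cost is enough to make pure equilibria efficient.

The price of anarchy was first studied for players who randomize [4], and randomizing is natural when many packets face interchangeable routes. Taking a logarithm preserves comparisons between outcomes, but it does not preserve comparisons between lotteries. This raises the question of the present paper:

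*How efficient can mixed equilibria be when costs are measured in units of congestion, and how far from the bottleneck must the costs move to achieve this?*

### 1.1 Contributions

We study *cost rules*. These are monotone functions of the congestions along a path that charge a one-edge path exactly its congestion. Both $C_i$ and $C_i'$ come from cost rules. All players are unweighted.

**The logarithm destroys efficiency.** A standard argument gives mixed price of anarchy $O(\log m)$ for $\widetilde C_i$. For $C_i'$ we show that it is $\Theta(m)$, the largest order possible. The same holds for every rule whose surcharge is $o(\sqrt{C_i})$ at each fixed path length (Theorem 5). The examples are simple acyclic networks with four source–destination pairs, and every path is allowed.

**An optimal rule.** We introduce *root-exponential games*, with player cost
$$\Big(\frac1\lambda\ln\sum_{e\in p_i}\exp\big(\lambda\sqrt{C_e}\big)\Big)^2 .$$
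They always have pure equilibria. With $\lambda=1$, every mixed equilibrium satisfies $\mathbb E C=O(C^*+\log^2m)$, where $C^*$ is the optimal congestion (Theorem 2).

With $\lambda$ tuned to $L$ and $m$, these games are optimal, including the leading constant. Let $\gamma_r$ be the expected maximum of $r$ independent standard normal variables, and put
$$B(L,m)=\left(\frac{\gamma_r\,\ln m}{2\ln(r\ln^2m)}\right)^2,\qquad r=\min\{L,\lceil\ln^2m\rceil\}. \tag{1}$$
For every $L\ge2$, the best mixed price of anarchy of any cost rule is $(1+o(1))B(L,m)$ as $m\to\infty$ (Theorems 3 and 4). The lower bound uses parallel edges and restricted strategy sets. At the two ends of the range,
$$B(2,m)\sim\frac1{16\pi}\Big(\frac{\ln m}{\ln\ln m}\Big)^2,\qquad B(L,m)\sim\frac{\ln^2m}{16\ln\ln m}\quad\text{for } L\ge\ln^2m .$$
For each fixed $L\geq2$, regular bottleneck games also have mixed price of anarchy $(1+o(1))B(L,m)$ (Corollary 1).

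**The least distance from the bottleneck.** The *gap* of a rule is the most by which the square root of the cost exceeds $\sqrt{C_i}$. Let $L\le m$, and let the target $\rho$ lie between $(1+\epsilon)\ln^2m/(16\ln\ln m)$ and $L^{o(1)}$. The least gap that permits mixed price of anarchy $\rho$ is
$$(1+o(1))\,\frac{\ln L}{\sqrt{8\ln\rho}},$$
and root-exponential games attain it (Theorem 6).

### 1.2 Related Work

Pure equilibria of bottleneck games are studied in [1, 2, 5], and strong equilibria in [6]. The closest work to ours is [3] and its successors. These give a logarithmic bound for exponential costs [7] and the tight bound $\Theta(m^{1/(d+1)})$ for polynomial costs of degree $d$ [8]. Feldotto, Leder and Skopalik [9] aggregate edge costs by $\ell_p$ norms. These results do not cover mixed equilibria, and we know of no earlier analysis of mixed equilibria for soft-maximum costs.

Mixed equilibria are well understood for one-edge paths, where all cost rules coincide. On identical parallel links the price of anarchy is $\Theta(\log m/\log\log m)$ [10, 11]. With weighted players and restricted links it is $\Theta(\log m/\log\log\log m)$ [12]. Our lower bound shows that two-edge paths already force the square of the first of these bounds. Blum et al. [13] showed that no-regret play on parallel links can lose a factor $\Omega(\sqrt m)$, so no cost rule extends our guarantees to coarse correlated equilibria. Designing local costs to improve equilibria is the subject of coordination mechanisms [14], and the effect of risk attitudes on efficiency is studied in [15].

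Several of our tools are borrowed. Summing exponential weights over the optimal paths comes from online routing [16] and is an instance of smoothness [17]. Lower bounds built from levels of decreasing load appear in [10, 12] and in the expansion chains of [3]. In our construction the drop between levels is sustained by randomness. The square-root tail bound in Lemma 1 goes back to Okamoto [18]. The use of two soft-maximum parameters in Lemma 3 is familiar from the random energy model [19].

## 2 Definitions

### 2.1 Path Routings and Cost Rules

Let $G=(V,E)$ be a directed graph, possibly with parallel edges. Player $i$ has a source, a different destination, and a nonempty *strategy set* $\mathcal P_i$ of simple paths between them. A *routing* picks $p_i\in\mathcal P_i$ for each player. It determines the congestions $C_e$, the bottlenecks $C_i=\max_{e\in p_i}C_e$, and the social cost $C=\max_eC_e$. We fix an optimal routing $[p_1^*,\dots,p_N^*]$, with social cost $C^*$.

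**Definition 1 (Cost rule).** A cost rule is a real function $F$ on nonempty finite sequences of positive integers such that:

- **(R1)** $F(x)=x$ for sequences of length one;
- **(R2)** $F$ does not decrease when an entry is raised or a new entry is inserted.

Player $i$ pays $pc_i=F((C_e)_{e\in p_i})$.

The two conditions imply $F(c)\ge\max c$.

**Definition 2 (Gap).** The gap $\delta_L(F)$ is the supremum of $\sqrt{F(c)}-\sqrt{\max c}$ over sequences $c$ of length at most $L$.

A rule with gap $\delta$ thus satisfies $C_i\le pc_i\le C_i+2\delta\sqrt{C_i}+\delta^2$.

### 2.2 Routing Games with Mixed Strategies

In a *mixed profile* the players draw their paths independently. Each $C_e$ is then a *Bernoulli sum*, that is, a sum of independent $0/1$ variables. We write $\mu_e=\mathbb EC_e$. Let $C_e^{-i}$ count the players other than $i$ on edge $e$. The expected cost of path $p$ to player $i$ is
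$$U_i(p)=\mathbb E\,F\big((1+C_e^{-i})_{e\in p}\big).$$
In every outcome, $C_e\le 1+C_e^{-i}\le C_e+1$. The profile is a *mixed Nash equilibrium* if every path that $i$ uses with positive probability minimizes $U_i$ over $\mathcal P_i$.

We write $PoA_F(L,m)$ for the supremum of $\mathbb EC/C^*$ over all mixed Nash equilibria of all games with rule $F$, at most $m$ edges, and strategies of at most $L$ edges. The rule may be chosen knowing $L$ and $m$. Since $C\le N\le mC^*$, we always have $PoA_F(L,m)\le m$.

We use the standard facts that $\gamma_r$ increases with $r$, that $\gamma_2=1/\sqrt\pi$, that $\gamma_r\le\sqrt{2\ln r}$, and that $\gamma_r\sim\sqrt{2\ln r}$ as $r\to\infty$.

## 3 Root-Exponential Games and their Stability

For $\lambda>0$ and $y\in\mathbb R^n$, let
$$S_\lambda(y)=\frac1\lambda\ln\sum_{j=1}^n\exp(\lambda y_j),\qquad S_\infty(y)=\max_jy_j.$$
These functions are convex and nondecreasing. Adding $t$ to every coordinate adds $t$ to their value. For $0<\nu\le\lambda\le\infty$, the standard comparison of $\ell_p$ norms gives
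$$S_\lambda(y)\le S_\nu(y)\le S_\lambda(y)+\Big(\frac1\nu-\frac1\lambda\Big)\ln n. \tag{2}$$
The *root-exponential rule* is $F_\lambda(c)=S_\lambda(\sqrt{c_1},\dots,\sqrt{c_n})^2$. The rule $F_\infty$ is the regular bottleneck cost.

**Theorem 1.** *For $0<\lambda<\infty$, $F_\lambda$ is a cost rule with gap $\delta_L(F_\lambda)=(\ln L)/\lambda$. In every game with this rule, best response dynamics reach a pure Nash equilibrium.*

*Proof.* Conditions (R1) and (R2) are immediate. Inequality (2) bounds the gap, and constant sequences of length $L$ attain the bound. The cost $pc_i$ is a strictly increasing function of $\sum_{e\in p_i}\exp(\lambda\sqrt{C_e})$. Hence every improving move decreases Rosenthal's potential $\sum_e\sum_{j=1}^{C_e}\exp(\lambda\sqrt j)$ [20]. ∎

## 4 Price of Anarchy

This section uses the following notation.

| Parameter | Meaning |
|---|---|
| $K$ | a threshold, $K\geq1$; edge $e$ is *heavy* if $\mu_e\ge K$ |
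| $x_e$ | $\sqrt{\max\{\mu_e,K\}}$ |
| $x_p$ | the vector $(x_e)_{e\in p}$ |
| $T$ | $\ln\ln m$ |
| $\Lambda$ | $\ln(r\ln^2m)=\ln r+2T$, with $r$ as in (1) |
| $B$ | $B(L,m)=(\gamma_r\ln m/(2\Lambda))^2$ |

Since $2T\le\Lambda\le4T+o(1)$ and $\gamma_2^2\le\gamma_r^2\le2\Lambda$, we have, uniformly in $L\geq 2$,
$$B=\Omega(\ln^2m/T^2),\qquad B=O(\ln^2m/T). \tag{3}$$

### 4.1 Outline of Proof

A congestion with mean $k$ can fluctuate by about $\sqrt k$. Its square root therefore fluctuates by about $1/2$, whatever the value of $k$. A player facing $r$ independent edges of mean $k$ expects a bottleneck of about $(\sqrt k+\gamma_r/2)^2$, so it will tolerate a single edge with that larger mean.

The lower bound repeats this step. Each repetition multiplies the number of edges by about $rk$, which is roughly $\exp(\Lambda)$. There is room for $(\ln m)/\Lambda$ repetitions, and they raise $\sqrt k$ to $\sqrt B$.

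The upper bound shows that root-exponential games permit nothing worse. We replace the random congestions by the numbers $x_e$, bound the error, and sum the equilibrium conditions over the players. Three purely probabilistic lemmas (1, 2 and 6) are proved in the appendix.

### 4.2 Upper Bound for Root-Exponential Games

**Lemma 1.** *Let $\mu>0$. Let $X,X_1,\dots,X_n$ be Bernoulli sums with means at most $\mu$, which may depend on one another.*

*(a) For $\nu\ge1$, $\ \mathbb E\exp(\nu\sqrt X)\le3\nu\exp(\nu^2/8+\nu\sqrt\mu)$.*

*(b) $\sqrt{\mathbb E\max_jX_j}\le\sqrt\mu+\sqrt{1+\ln n}$.*

*(c) If $\mathbb EX=\mu$, then $\mathbb E\sqrt X\ge\sqrt\mu-1/(2\sqrt\mu)$.*

**Lemma 2.** *Fix $L$. For a mixed profile and a path $p$ with at most $L$ edges, let $Y=\max_{e\in p}(C_e-\mu_e)/x_e$. Then $\mathbb EY^2\le L$ and $0\le\mathbb EY\le\gamma_L+o(1)$ as $K\to\infty$, uniformly over games, profiles and paths.*

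We first bound the cost of a deviation in terms of the numbers $x_e$.

**Lemma 3.** *Under the rule $F_\lambda$, in any mixed profile, every path $p\in\mathcal P_i$ satisfies*
$$\sqrt{U_i(p)}\le S_\lambda(x_p)+\kappa, \tag{4}$$
*where we may take either of the following values.*

*(a) If $1\le\nu\le\lambda<\infty$ and $K\ge\lambda^2$, then*
$$\kappa=\frac\nu8+\frac{\ln(5\nu)}\nu+\Big(\frac1\nu-\frac1\lambda\Big)\ln L.$$

*(b) If $L$ is fixed and $K\to\infty$, then $\kappa=\gamma_L/2+o(1)$, uniformly in $0<\lambda\le\infty$.*

*Proof.* (a) Let $Z=\sum_{e\in p}\exp(\nu\sqrt{C_e+1})$. By (2), $U_i(p)\le\nu^{-2}\,\mathbb E(\ln Z)^2$. We have $\ln Z\ge1$, and $(\ln z)^2$ is concave where $\ln z\geq1$. So Jensen's inequality gives $\sqrt{U_i(p)}\le\nu^{-1}\ln\mathbb EZ$.

Since $x_e\ge\lambda$, the Bernoulli sum $C_e+1$ has mean at most $x_e^2+1\le(x_e+1/(2\lambda))^2$. By Lemma 1(a) and $3\exp(1/2)\le5$,
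$$\mathbb EZ\le5\nu\exp(\nu^2/8)\sum_{e\in p}\exp(\nu x_e).$$
Thus $\sqrt{U_i(p)}\le S_\nu(x_p)+\nu/8+\ln(5\nu)/\nu$. Now apply (2) again.

(b) The tangent to the square root at $x_e^2$ gives
$$\sqrt{C_e+1}\le x_e+\frac{C_e+1-x_e^2}{2x_e}\le x_e+\frac Y2+\frac1{2\sqrt K}.$$
Put $s=S_\lambda(x_p)+1/(2\sqrt K)$, so that $s\ge\sqrt K$. By Lemma 2,
$$U_i(p)\le\mathbb E(s+Y/2)^2\le s^2+s\,\mathbb EY+\frac L4\le\Big(s+\frac{\mathbb EY}2+\frac L{8\sqrt K}\Big)^2.$$
The bound on $\mathbb EY$ finishes the proof. ∎

**Lemma 4.** *Let $0<\lambda<\infty$, $\beta>0$ and $K\ge2\beta C^*$. Suppose that in a mixed profile, every path $p$ used by any player $i$ satisfies*
$$\sum_{e\in p,\ e\text{ heavy}}\exp(\lambda x_e)\le\beta\sum_{e\in p_i^*}\exp(\lambda x_e). \tag{5}$$
*Then*
$$\sqrt{\mathbb EC}\le\sqrt K+\frac{\ln m}\lambda+\sqrt{1+\ln m}. \tag{6}$$

*Proof.* Let $W$ be the sum of $\exp(\lambda x_e)$ over all heavy edges. Average (5) over the strategy of player $i$, and sum over $i$. On the left, a heavy edge receives weight $\mu_e\ge K$. On the right, each edge lies on at most $C^*$ optimal paths. Hence
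$$KW\le\beta C^*\sum_{e\in E}\exp(\lambda x_e)\le\frac K2\Big(W+m\exp(\lambda\sqrt K)\Big).$$
It follows that $W\le m\exp(\lambda\sqrt K)$. So every edge has $\sqrt{\mu_e}\le\sqrt K+(\ln m)/\lambda$, and Lemma 1(b) gives (6). ∎

**Lemma 5.** *Consider a mixed Nash equilibrium under $F_\lambda$, with $1\le\lambda<\infty$, in which (4) holds. If $K\ge\max\{\lambda^2,\,4\exp(\lambda\kappa)C^*\}$, then (6) holds.*

*Proof.* Let player $i$ use path $p$. By Jensen's inequality, and since $S_\lambda$ is monotone and convex,
$$S_\lambda\big((\mathbb E\sqrt{C_e})_{e\in p}\big)\le\sqrt{U_i(p)}\le\sqrt{U_i(p_i^*)}\le S_\lambda(x_{p_i^*})+\kappa.$$
By Lemma 1(c), every heavy edge has $\mathbb E\sqrt{C_e}\ge x_e-1/(2\lambda)$. Multiply the display by $\lambda$, exponentiate, and drop the other edges from the left side. This gives (5) with $\beta=2\exp(\lambda\kappa)$, so Lemma 4 applies. ∎

**Theorem 2.** *For $1\le\lambda<\infty$, every mixed Nash equilibrium under $F_\lambda$ on at most $m$ edges satisfies*
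$$\sqrt{\mathbb EC}\le\sqrt{20\lambda\exp(\lambda^2/8)\,C^*}+\frac{\ln m}\lambda+\sqrt{1+\ln m}.$$

*Proof.* Take $K=20\lambda\exp(\lambda^2/8)C^*$, which is at least $\lambda^2$. Apply Lemma 3(a) with $\nu=\lambda$, and then Lemma 5. ∎

**Theorem 3.** *There is a choice of $\lambda=\lambda(L,m)$ such that $PoA_{F_\lambda}(L,m)\le(1+o(1))B(L,m)$ as $m\to\infty$, uniformly in $L\ge2$.*

*Proof.* Fix $0<\epsilon<1/2$, and set
$$\lambda=(1-\epsilon)\frac{2\Lambda}{\gamma_r},\qquad K=4(\ln m)^{2-\epsilon}C^*.$$
Then $\lambda\to\infty$ and $\lambda=O(T)$, so $1\le\lambda^2\le K$ for large $m$. We claim that, for large $m$, Lemma 3 provides a value $\kappa$ with
$$\lambda\kappa\le(2-\epsilon)T. \tag{7}$$
Given (7), Lemma 5 applies. By (3), both $K/C^*$ and $1+\ln m$ are $o(B)$. Also $(\ln m)/\lambda=\sqrt B/(1-\epsilon)$. So (6) gives $\mathbb EC/C^*\le((1-\epsilon)^{-2}+o(1))B$. Letting $\epsilon$ tend to zero slowly proves the theorem.

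It remains to prove (7). Put $\nu_0=\sqrt{8\ln r}$. Every sequence of pairs $(L,m)$ with $m\to\infty$ has a subsequence of one of the following three kinds, so it suffices to treat each kind.

*Case 1: $L$ is constant.* Eventually $r=L$, and $\Lambda\sim2T$. Lemma 3(b) gives $\lambda\kappa=(1-\epsilon+o(1))\Lambda=(2-2\epsilon+o(1))T$.

*Case 2: $L\to\infty$ and $\lambda\le\nu_0$.* Here $\nu_0\sim2\gamma_r$. Lemma 3(a) with $\nu=\lambda$ gives
$$\lambda\kappa=\frac{\lambda^2}8+\ln(5\lambda)\le\frac{\lambda\nu_0}8+o(T)=(1-\epsilon+o(1))\frac\Lambda2\le(2-2\epsilon+o(1))T.$$

*Case 3: $L\to\infty$ and $\lambda>\nu_0$.* If $r=\lceil\ln^2m\rceil$, then $\lambda\sim(1-\epsilon)\nu_0$. So in this case $r=L$ eventually. Lemma 3(a) with $\nu=\nu_0$ gives
$$\kappa=\sqrt{(\ln r)/2}+o(1)-\frac{\ln r}\lambda=(1+o(1))\frac{\gamma_r}2-\frac{\ln r}\lambda.$$
Therefore $\lambda\kappa=(1-\epsilon+o(1))\Lambda-\ln r=2T-(\epsilon-o(1))\Lambda$. Since $\Lambda\ge2T$, inequality (7) follows. ∎

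### 4.3 Lower Bound for Every Cost Rule

**Lemma 6.** *Fix an integer $q\ge2$. Let $M$ be the maximum of $r\geq2$ independent $\mathrm{Bin}(n,1/q)$ variables, and let $k=n/q$.*

*(a) For fixed $r$, $\ (\mathbb EM-k)/\sqrt k\to\gamma_r\sqrt{1-1/q}$ as $n\to\infty$.*

*(b) For all sufficiently large $n$ and all $2\le r\le k^5$, $\ \mathbb EM\ge k+(1-1/q)\gamma_r\sqrt k$.*

**Theorem 4.** *Every cost rule $F$ satisfies $PoA_F(L,m)\ge(1-o(1))B(L,m)$ as $m\to\infty$, uniformly in $F$ and in $L\ge2$.*

*Proof.* Fix $q\ge2$ and take $r$ as in (1). Put
$$\eta=(1-1/q)\gamma_r,\qquad d=\lfloor(1-1/q)(\ln m)/\Lambda\rfloor.$$
Define $n_0=0$, $k_j=n_j/q$, and
$$n_{j+1}=\begin{cases}n_j+1&\text{if }k_j<\sqrt{\ln m},\\ n_j+\lceil q\eta\sqrt{k_j}\,\rceil&\text{otherwise.}\end{cases}$$

*The game.* A *bundle of level $j$* consists of $q$ parallel edges and $n_j$ players who travel between their endpoints. Each of these players also has a private *detour* of $r$ edges through new nodes. Each detour edge is one of the $q$ edges of a new bundle of level $j-1$. A player's strategies are its detour and the $q$ edges of its own bundle. The game consists of one bundle of level $d$ and everything attached to it.

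All strategies have at most $r\le L$ edges. The detours are pairwise edge-disjoint, so $C^*=1$.

*The equilibrium.* Let every player choose a uniformly random edge of its own bundle. By (R1), a player of level $j+1$ expects to pay $1+(n_{j+1}-1)/q$ on each of these edges. The edges of its detour carry independent $\mathrm{Bin}(n_j,1/q)$ loads. If $M_j$ is their maximum, the detour costs at least $1+\mathbb EM_j$.

If $k_j<\sqrt{\ln m}$, then $(n_{j+1}-1)/q=k_j\le\mathbb EM_j$. Otherwise $r\le k_j^5$ for large $m$, and Lemma 6(b) gives
$$(n_{j+1}-1)/q\le k_j+\eta\sqrt{k_j}\le\mathbb EM_j.$$
So the profile is a Nash equilibrium, and $\mathbb EC\ge k_d$.

*The congestion.* The first case of the recursion applies for $O(\sqrt{\ln m})=o(d)$ levels and ends with $\sqrt{k_j}=o(d)$. After that, $k_{j+1}=k_j+\eta\sqrt{k_j}+O(1)$, where $\gamma_2/2\le\eta=O(\sqrt T)=o(\sqrt{k_j})$. Thus $\sqrt{k_{j+1}}-\sqrt{k_j}=(1+o(1))\eta/2$, uniformly in $j$ and $r$. Summing over the levels,
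$$k_d=(1+o(1))(\eta d/2)^2=(1+o(1))(1-1/q)^4B.$$

*The size.* By (3), $2n_j\le2qk_d\le\ln^2m$ for large $m$. Let $m_j$ count the edges of a level-$j$ bundle together with everything attached to it. Then $m_0=q$ and
$$m_j=q+rn_jm_{j-1}\le2rn_jm_{j-1}\le\exp(\Lambda)\,m_{j-1}.$$
So $m_d\le qm^{1-1/q}\le m$ for large $m$. Since $q$ was arbitrary, the theorem follows. ∎

**Corollary 1.** *For each fixed $L\ge2$, regular bottleneck games have mixed price of anarchy*
$$(1+o(1))\,\frac{\gamma_L^2}{16}\Big(\frac{\ln m}{\ln\ln m}\Big)^2.$$

*Proof.* The expression is $(1+o(1))B$, so Theorem 4 gives the lower bound. For the upper bound, take $\epsilon$ and $\lambda$ as in Theorem 3, and let $K=2L(\ln m)^{2-\epsilon}C^*$. Suppose player $i$ uses a path $p$ containing a heavy edge $e$. Lemma 3(b), applied to $F_\infty$, gives
$$x_e\le\sqrt{U_i(p)}\le\sqrt{U_i(p_i^*)}\le\max_{f\in p_i^*}x_f+\kappa.$$
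Hence (5) holds with $\beta=L\exp(\lambda\kappa)$. Inequality (7) holds as in Case 1, so Lemma 4 applies, and we conclude as in Theorem 3. ∎

## 5 Distance from the Bottleneck Cost

We now show that a rule too close to the bottleneck has much worse equilibria. All games in this section are played on simple acyclic graphs, and players may use *every* path between their terminals. From here on, $r$ is a free parameter. We write $\phi_n(x)=F(x,\dots,x)$, with $n$ entries.

### 5.1 Lane Networks

Take integers $r,q\ge2$ and $R,a\ge1$. Put $w=rR$ and $\ell=w(a+1)+1$. The network $G(r,q,R,a)$ has two *sides*, and each side has $r$ *groups*, numbered $1,\dots,r$.

- Each group has its own source and destination, joined by $q$ internally disjoint directed paths called *lanes*.
- Each lane has $\ell$ edges. It consists of $w$ *segments* of $a$ edges, with one extra edge before each segment and one at the end.
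- For each side, each lane number $z\le q$ and each segment number $y\le w$, there is a *crossing*. It runs through segment $y$ of lane $z$ in groups $1,\dots,r$ of that side, in this order. New edges join the end of each of these segments to the start of the next.
- The $qw$ crossings of a side are divided equally among the groups of the *other* side, so each group receives $qR$. A new edge joins the group's source to the start of each crossing it receives. Another joins the end of that crossing to the group's destination.

The graph is simple and acyclic. It has $2rq\ell+2qw(r+1)\le4rq\ell$ edges.

**Lemma 7.** *Let $k\ge1$ and $h\ge0$ be integers. Let $X\sim\mathrm{Bin}(qk,1/q)$, and let $M$ be the maximum of $r$ independent copies of $X$. Suppose*
$$\mathbb E\,\phi_\ell(h+1+X)\le\mathbb E\,\phi_a(h+1+M). \tag{8}$$
*Then the game on $G(r,q,R,a)$ with $q(k+h)$ players per group has $C^*\le\lceil(k+h)/R\rceil$, and it has a mixed Nash equilibrium with $\mathbb EC\ge k+h$.*

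*Proof.* The crossings, with their attaching edges, are pairwise edge-disjoint. Spreading each group's players over its $qR$ crossings gives the bound on $C^*$.

In each group, place $h$ *fixed* players on every lane. Let the remaining $qk$ *random* players choose a lane of the group uniformly. In every outcome, $C\ge k+h$. All edges of a lane have the same congestion, distributed as $h+X$. Lanes of different groups have independent congestions.

We classify the paths from a group's source to its destination. Sources have no incoming edges, and destinations have no outgoing edges. A path that starts on a lane and leaves it can reach only later groups of the same side or destinations of the other side. So it cannot reach its own destination. Any path other than a lane therefore enters the other side at group $1$ and leaves it at group $r$. In each of the $r$ groups, it enters a lane at the start of a segment and must traverse that whole segment. By (R2), its expected cost is at least the right side of (8).

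A random player expects the same cost on all lanes of its group, and this cost is at most the left side of (8). A fixed player expects $\mathbb E\phi_\ell(h+X)$ on its own lane. This is at most the left side of (8), which is its expected cost on each other lane of its group. So no player can improve. ∎

### 5.2 Rules with a Small Surcharge

**Theorem 5.** *Let $F$ be a cost rule such that, for every fixed $\ell$, $\phi_\ell(x)-x=o(\sqrt x)$ as $x\to\infty$. For every integer $R\ge1$, there is a game with $56R+8$ edges and four source–destination pairs whose mixed price of anarchy is at least $R$. Hence $PoA_F(m,m)=\Theta(m)$.*

*This applies to the cost $C_i'$. For that cost and large $R$, the game can be taken to have $8R$ players and $C^*=1$.*

*Proof.* Use $G(2,2,R,1)$, which has $\ell=4R+1$ and $56R+8$ edges. Let $h=0$, and let $k$ be a multiple of $R$. As $k\to\infty$, the left side of (8) is $1+k+o(\sqrt k)$. By Lemma 6(a), the right side is
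$$1+\mathbb EM=1+k+(1+o(1))\sqrt{k/(2\pi)}.$$
So (8) holds for large $k$. Lemma 7 then gives $\mathbb EC\ge k$ and $C^*\le k/R$.

For $C'_i$ we have $\phi_\ell(x)=x+\log_2\ell$, so the left side of (8) equals $1+k+\log_2(4R+1)$. When $R$ is large, $k=R$ already satisfies (8). ∎

This does not contradict [3], which concerns pure equilibria. The loss is caused by the logarithm, as the standard argument of [16, 17] shows. Use the cost $\widetilde C_i$ and put $\Psi=\sum_e2^{C_e}$. Summing the equilibrium conditions gives
$$\mathbb E\sum_eC_e2^{C_e}\le2C^*\,\mathbb E\Psi.$$
In every outcome, $\sum_eC_e2^{C_e}\ge4C^*(\Psi-m2^{4C^*})$. Hence $\mathbb E\Psi\le2m2^{4C^*}$, and Jensen's inequality gives $\mathbb EC\le4C^*+\log_2(2m)$.

### 5.3 The Optimal Gap

An efficient rule must violate (8) at every scale of path length. Each violation forces an additional surcharge, and these surcharges add up.

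**Lemma 8.** *Let $r,q\ge2$ and $R,J\ge1$ be integers with $4rq(3rR)^J\le L$. If $PoA_F(L,L)<R$, then*
$$\delta_L(F)\ge\frac J2\,\gamma_r\sqrt{1-1/q}.$$

*Proof.* We may assume that $\delta=\delta_L(F)$ is finite. Put $w=rR$, $a_0=1$ and $a_j=w(a_{j-1}+1)+1$, so that $a_j\le(3w)^j$. For $1\le j\le J$, the network $G(r,q,R,a_{j-1})$ has lanes of length $a_j$ and at most $L$ edges. Define $g_j(x)=\phi_{a_j}(x)-x$. Then
$$g_0=0,\qquad0\le g_j(x)\le2\delta\sqrt x+\delta^2. \tag{9}$$

Let $k$ be large enough that $kR/(k+R)>PoA_F(L,L)$. If (8) held in one of these networks for some $h\ge0$, Lemma 7 would give an equilibrium with ratio at least $kR/(k+R)$. So (8) fails for all $1\le j\le J$ and all $h\geq0$. Writing $D=\mathbb EM-k$, we obtain
$$\mathbb E\,g_j(h+1+X)\ge\mathbb E\,g_{j-1}(h+1+M)+D. \tag{10}$$

The functions $g_j$ may be irregular, so we average over $h$. Put
$$H=\lceil k^{3/4}\rceil,\qquad\bar g_j(y)=\frac1H\sum_{h=0}^{H-1}g_j(h+1+y),\qquad\omega=2\delta\sqrt{qk+H}+\delta^2.$$
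For integers $0\le y\le y'\le qk$, the sum defining $\bar g_j(y')$ contains all but at most $y'-y$ terms of the sum defining $\bar g_j(y)$. By (9),
$$\bar g_j(y')\ge\bar g_j(y)-(y'-y)\,\omega/H.$$
Take $X$ to be one of the copies that define $M$, so that $X\le M\le qk$. Averaging (10) over $h<H$ now gives
$$\mathbb E\,\bar g_j(X)\ge\mathbb E\,\bar g_{j-1}(X)+(1-\omega/H)D.$$
Sum over $j$, and use (9) and Jensen's inequality:
$$J(1-\omega/H)D\le\mathbb E\,\bar g_J(X)\le2\delta\sqrt{k+H}+\delta^2.$$
Divide by $\sqrt k$ and let $k\to\infty$. Since $\omega/H\to0$ and $H/k\to0$, Lemma 6(a) gives $J\gamma_r\sqrt{1-1/q}\le2\delta$. ∎

**Theorem 6.** *Fix $\epsilon>0$. Let $m\to\infty$, with $L\le m$ and*
$$(1+\epsilon)\frac{\ln^2m}{16\ln\ln m}\le\rho\le L^{o(1)}.$$
*Then the infimum of $\delta_L(F)$ over all cost rules with $PoA_F(L,m)\le\rho$ is*
$$(1+o(1))\,\frac{\ln L}{\sqrt{8\ln\rho}}.$$
*A root-exponential rule attains this value.*

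*Proof.* For the lower bound, apply Lemma 8 with
$$r=q=R=\lfloor\rho\rfloor+1,\qquad J=\Big\lfloor\frac{\ln L}{\ln(4R^2)}\Big\rfloor-1.$$
Its hypotheses hold, since $4R^2(3R^2)^J\le(4R^2)^{J+1}\le L$ and $PoA_F(L,L)\le PoA_F(L,m)<R$. We have $J\sim\ln L/(2\ln\rho)\to\infty$ and $\gamma_r\sim\sqrt{2\ln\rho}$, which gives the stated bound.

For the upper bound, take $\lambda^2=8(\ln\rho-\ln\ln\rho)$. By Theorem 1, the gap is $(1+o(1))\ln L/\sqrt{8\ln\rho}$. In Theorem 2, both $20\lambda\exp(\lambda^2/8)=20\lambda\rho/\ln\rho$ and $1+\ln m$ are $o(\rho)$. Moreover $\lambda^2\ge(16-o(1))\ln\ln m$. Therefore $PoA_{F_\lambda}(L,m)\le((1+\epsilon)^{-1}+o(1))\rho$, which is at most $\rho$ for large $m$. ∎

## 6 Conclusions

When players randomize, the distance of a cost from the bottleneck has to be measured on the square-root scale. A soft maximum of the congestions has linear mixed price of anarchy. A soft maximum of their square roots is asymptotically optimal among all cost rules. In the range of Theorem 6, it also has the smallest gap.

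Two questions remain open. The construction in Theorem 4 uses parallel edges and restricted strategy sets, and we do not know whether $B(L,m)$ is still the optimum on simple graphs with all paths allowed. We have also not determined the sharp constant for the gap when $\rho$ is a fixed power of $L$.

## Appendix: Proofs of the Probabilistic Lemmas

**Proof of Lemma 1.** For $u\ge1$, the Chernoff bound gives
$$\Pr[X\ge u^2\mu]\le\exp\big(-\mu(2u^2\ln u-u^2+1)\big).$$
We have $2u^2\ln u-u^2+1\ge2(u-1)^2$, because the two sides agree at $u=1$ and their derivatives satisfy $4u\ln u\ge4(u-1)$. Taking $u=1+s/\sqrt\mu$ gives
$$\Pr[\sqrt X\ge\sqrt\mu+s]\le\exp(-2s^2)\qquad(s\geq0). \tag{11}$$

(a) Integrating (11),
$$\mathbb E\exp\big(\nu(\sqrt X-\sqrt\mu)\big)\le1+\nu\int_0^\infty\exp(\nu s-2s^2)\,ds\le1+\nu\sqrt{\pi/2}\,\exp(\nu^2/8).$$
For $\nu\ge1$, this is at most $3\nu\exp(\nu^2/8)$.

(b) Let $\Delta=\max_j(\sqrt{X_j}-\sqrt\mu)_+$. By (11) and the union bound, $\Pr[\Delta^2>t]\le\min\{1,n\exp(-2t)\}$. Hence $\mathbb E\Delta^2\le(1+\ln n)/2$. Apply the triangle inequality in $L^2$ to $\sqrt{\max_jX_j}\le\sqrt\mu+\Delta$.

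(c) For $z\ge0$ we have $\sqrt z\ge1+(z-1)/2-(z-1)^2/2$. Indeed, with $z=u^2$ and $u\geq0$, the difference of the two sides is $(u-1)^2((u+1)^2-1)/2\geq0$. Substitute $z=X/\mu$, take expectations, and use $\operatorname{Var}X\le\mu$. ∎

**Proof of Lemma 2.** Let $Y_e=(C_e-\mu_e)/x_e$. Then $\mathbb EY_e=0$ and $\mathbb EY_e^2\le\mu_e/x_e^2\le1$. So $\mathbb EY\ge0$ and $\mathbb EY^2\le L$.

Let $\xi_{ie}$ indicate that player $i$ uses edge $e$. The players are independent and the indicators are nonnegative, so
$$\mathbb E(Y_e-Y_f)^2=\sum_i\operatorname{Var}\Big(\frac{\xi_{ie}}{x_e}-\frac{\xi_{if}}{x_f}\Big)\le\sum_i\mathbb E\Big(\frac{\xi_{ie}}{x_e^2}+\frac{\xi_{if}}{x_f^2}\Big)\le2.$$

Consider any sequence of games, profiles and paths with $K\to\infty$. Pass to a subsequence on which the path length $n\le L$ is constant and the covariance matrix of $(Y_e)_{e\in p}$ converges. This vector is a sum of independent centered vectors whose entries have absolute value at most $K^{-1/2}$. By the Lindeberg–Feller theorem, it converges in distribution to a centered Gaussian vector $(Z_e)$, possibly degenerate, with $\mathbb E(Z_e-Z_f)^2\le2$. Since $\mathbb EY^2$ is bounded, $\mathbb EY\to\mathbb E\max_eZ_e$.

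The Sudakov–Fernique inequality [21, Section 7.2] concerns centered Gaussian vectors $Z$ and $Z'$. It states that if $\mathbb E(Z_e-Z_f)^2\le\mathbb E(Z'_e-Z'_f)^2$ for all $e,f$, then $\mathbb E\max Z\le\mathbb E\max Z'$. Taking $Z'$ to have independent standard normal entries gives $\mathbb E\max_eZ_e\le\gamma_n\le\gamma_L$. The sequence was arbitrary, so the bound is uniform. ∎

**Proof of Lemma 6.** Let $Z_1,\dots,Z_r$ be the binomial variables, standardized to mean $0$ and variance $1$. Then $M=k+\sqrt{(1-1/q)k}\,\max_jZ_j$. Part (a) follows from the central limit theorem and the bound $\mathbb E(\max_jZ_j)^2\le r$.

For (b), note that $\sqrt{1-1/q}>1-1/q$. So it suffices to show that $\liminf\mathbb E\max_jZ_j/\gamma_r\ge1$ along every sequence with $n\to\infty$ and $2\le r\le k^5$. By (a), we may assume that $r\to\infty$.

Fix $0<\epsilon<1$ and let $z=(1-\epsilon)\sqrt{2\ln r}$, which is $O(\sqrt{\ln n})$. For a binomial variable with fixed success probability, $\Pr[Z_1\ge z]$ is asymptotic to the standard normal tail whenever $z\to\infty$ and $z=o(n^{1/6})$ [22, Section VII.6]. Hence $r\Pr[Z_1\ge z]\to\infty$, and so $\Pr[\max_jZ_j\ge z]\to1$. It follows that
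$$\mathbb E\max_jZ_j\ge z\Pr[\max_jZ_j\ge z]-\mathbb E|Z_1|\ge(1-\epsilon-o(1))\gamma_r.$$
Since $\epsilon$ was arbitrary, the proof is complete. ∎
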